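\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of Stationarity and Ergodicity\\ for Bounded GARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of \citet{bar2026} that the Bounded GARCH (B-GARCH) model of order $(1,1)$ has a unique stationary solution, and that this solution is ergodic. The original proof establishes a stochastic ordering of beta distributions, couples two trajectories through their quantile functions, and then applies a general theorem on contracting chains. We replace all three ingredients by one translation. After finitely many steps, the effect of the initial variance can be absorbed into a small shift of the last squared observation. This gives Doeblin's condition on the whole state space, and the stationary distribution is then the sum of a geometric series. The proof covers every admissible parameter value and quotes no stability theorem. Of the beta density it uses only continuity and positivity. It also yields geometric $\varphi$-mixing, and it extends to the B-GARCH$(p,q)$ and AR(1)-B-GARCH(1,1) models.
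\end{abstract}

\noindent{\bf Keywords:} Bounded time series, Doeblin's condition, Ergodicity, GARCH, Uniform mixing.

\section{Introduction}

In the GARCH models of \citet{eng1982} and \citet{bol1986}, each observation is a volatility multiplied by an independent innovation. The conditional variance therefore solves a linear recursion with independent random coefficients, and a Lyapunov exponent decides whether a stationary solution exists \citep{nel1990,boupic1992}. For data confined to $(-1,1)$, such as realised correlations, \citet{bar2026} introduced the Bounded GARCH (B-GARCH) processes. These keep the GARCH variance equation but draw each observation from a symmetric beta distribution. Such distributions do not form a scale family, so stationarity needs a different argument. Theorem 2.5 of that paper, on which its likelihood theory rests, states that the first-order model has a unique stationary solution and that this solution is ergodic.

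The existing proof uses a result of \citet{yu2009} to show that the squared observation increases stochastically with the conditional variance. It then drives two trajectories with the same uniform variables, obtains an $L_1$ contraction in a weighted norm, and invokes \citet{douwin2008}. Quantile couplings of this kind were used by \citet{davliu2016} for exponential families; see also \citet{gorkoo2023} for contraction conditions in beta models. \citet{aknfra2021} treated general positive series whose conditional distributions are stochastically ordered by their means. Once the ordering has been checked, their result also applies to the squared B-GARCH process.

Two other methods are available for models of this type. One couples the observations so that they coincide, and combines this with a drift condition and a quantitative comparison of neighbouring conditional distributions \citep{douetal2013,douneu2019}. The other uses irreducibility and small sets, and is the closest to ours. For exponential families on $[0,\infty)$, \citet[Proposition 3 of the arXiv version]{davliu2016} verify irreducibility, aperiodicity and a drift towards a small set, and then apply the theory in \citet{meytwe2009}. \citet{luzhu2026} use minorisation by densities, together with drift, for softplus models.

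This paper shows that boundedness makes this machinery unnecessary for B-GARCH processes. The conditional variance never leaves a compact subinterval of $(0,1)$, so the conditional densities share a positive lower bound away from the endpoints. A translation of one variable turns this bound into Doeblin's condition. The consequences of that condition are classical \citep[Chapters 16 and 17]{meytwe2009}, and we derive the ones we need in a few lines. The translation itself is familiar from linear autoregressions with independent innovations, whose uniform mixing was characterised by \citet{athpan1986}. Our contribution is to observe that it survives the feedback from the variance to the observations, and that it then suffices for the whole theorem.

Section \ref{sec:model} states the theorem and compares the proofs. Section \ref{sec:gen} treats higher orders and a dynamic conditional mean, and Section \ref{sec:conc} concludes. All proofs are in the Appendix. The first of them, that of the main theorem, is independent of the others.

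\section{Model specification and properties}\label{sec:model}

For $h\in(0,1)$, let $\operatorname{Beta}(0,h)$ be the distribution with density
\begin{equation}\label{density}
f(y;h)=\frac{\Gamma\left(\frac1{2h}\right)}{\Gamma\left(\frac12\right)\Gamma\left(\frac{1-h}{2h}\right)}\,(1-y^2)^{(1/h-3)/2},\qquad -1<y<1.
\end{equation}
It has mean zero and variance $h$. The square of a variable with this distribution has density $f_*(z;h)=f(\sqrt z;h)/\sqrt z$, which is a positive continuous function of $(z,h)\in(0,1)^2$.

\begin{definition}[\citealp{bar2026}]\label{def:model}
Let $\alpha_0>0$ and $\alpha_i,\beta_j\ge0$ satisfy $\alpha_0+\sum_{i=1}^p\alpha_i+\sum_{j=1}^q\beta_j<1$. A B-GARCH$(p,q)$ process is a sequence $\{(Y_t,h_t)\}$ with values in $(-1,1)\times(0,1)$ such that, for $t\ge1$,
\begin{equation}\label{model}
Y_t\mid\mathcal F_{t-1}\sim\operatorname{Beta}(0,h_t),\qquad
h_t=\alpha_0+\sum_{i=1}^p\alpha_iZ_{t-i}+\sum_{j=1}^q\beta_jh_{t-j},
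\end{equation}
where $Z_t=Y_t^2$ and $\mathcal F_t=\sigma(Y_s,h_s:s\le t)$.
\end{definition}

For the rest of this section, let $p=q=1$. By \eqref{model}, $\{h_t\}_{t\ge1}$ is a Markov chain on the compact interval
$$I=[\alpha_0,\ \alpha_0+\alpha_1+\beta_1]\subset(0,1).$$
We write $K$ for its transition kernel, and $P_x$ for the law of $\{(Y_t,h_t)\}_{t\ge1}$ when $h_1=x\in I$. The Markov property says that, given $\mathcal F_t$, the future $\{(Y_s,h_s)\}_{s>t}$ has law $P_{h_{t+1}}$. As the model is specified through conditional distributions, uniqueness means uniqueness in law.

\begin{theorem}[\citealp{bar2026}, Theorem 2.5]\label{thm:main}
For every B-GARCH$(1,1)$ model:\\
(i) $\{(Z_t,h_t)\}_{t\ge1}$ has exactly one stationary version, whose marginal distribution we denote by $\Pi$;\\
(ii) if $(Z_0,h_0)\sim\Pi$, then $\{(Y_t,h_t)\}_{t\ge1}$, and hence $\{(Z_t,h_t)\}_{t\ge1}$, is strictly stationary and ergodic.
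\end{theorem}

\begin{remark}
The proof rests on the following observation. The initial variance $x$ enters $h_{n+1}$ through the term $\beta_1^nx$, and the last squared observation enters through $\alpha_1Z_n$. If $\alpha_1>0$, the first term can be absorbed into the second by adding $\beta_1^nx/\alpha_1$ to $Z_n$, and this shift is small when $n$ is large. The value of $x$ also affects the distribution of the observations. A contraction proof has to measure that effect sharply, because $\alpha_1+\beta_1$ may be arbitrarily close to one; this is the purpose of the stochastic ordering. Here any positive lower bound on the densities will do, so the effect never has to be measured. Since the resulting bound holds on all of $I$, there is also no drift condition, irreducibility or aperiodicity to verify.
\end{remark}

\begin{remark}
The only property of \eqref{density} that we use is that $f_*$ is bounded away from zero on $[1/4,3/4]\times I$. The proof therefore also covers families that have no stochastic ordering. For example, let $Y_t=\pm\sqrt{Z_t}$ with an independent fair sign, where $Z_t$ is conditionally beta distributed on $(0,1)$ with shapes $1/h_t$ and $(1-h_t)/h_t^2$. The conditional variance of $Y_t$ is still $h_t$. The conditional distribution function of $Z_t$ is of order $z^{1/h_t}$ as $z\downarrow0$, so a larger mean comes with more mass near zero, and no two members of the family are stochastically ordered.
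\end{remark}

The same argument gives more than ergodicity. A stationary solution is called {\it geometrically $\varphi$-mixing} if there are $C<\infty$ and $\varrho<1$ such that $|P(A\mid\mathcal F_t)-P(A)|\le C\varrho^k$ almost surely, for all $t$, all $k\ge0$ and all $A\in\sigma(Y_s,h_s:s>t+k)$.

\begin{proposition}\label{prop:mixing}
The stationary B-GARCH$(1,1)$ process is geometrically $\varphi$-mixing.
\end{proposition}

\section{Generalisation}\label{sec:gen}

\citet{bar2026} states without proof that Theorem \ref{thm:main} extends to higher orders and, in Remark 5.1 of that paper, to a model with a dynamic conditional mean. We obtain both extensions by the same method. For $h>0$ and $\mu^2+h<1$, let $\operatorname{Beta}(\mu,h)$ be the law of $2W-1$, where $W$ is beta distributed on $(0,1)$ with shapes $(1\pm\mu)(1-\mu^2-h)/(2h)$. It has mean $\mu$ and variance $h$.

\begin{definition}[\citealp{bar2026}]\label{def:ar}
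Let $\alpha_0>0$, $\alpha_1,\beta_1\ge0$ and $|\rho_0|+|\rho_1|+\alpha_0+\alpha_1+\beta_1<1$. An AR(1)-B-GARCH(1,1) process satisfies $Y_t\mid\mathcal F_{t-1}\sim\operatorname{Beta}(\mu_t,h_t)$ and
\begin{equation}\label{armodel}
\mu_t=\rho_0+\rho_1Y_{t-1},\qquad h_t=\alpha_0+\alpha_1g(\epsilon_{t-1})+\beta_1h_{t-1},
\end{equation}
where $\epsilon_t=Y_t-\mu_t$. We take $g$ to be either of the two shock functions fitted in that paper: $g(e)=e^2/4$, or $g(e)=1-\exp(-\gamma e^2)$ with $\gamma>0$.
\end{definition}

\begin{theorem}\label{thm:gen}
Each of the following models has a unique strictly stationary solution indexed by $\mathbb Z$, and this solution is ergodic and geometrically $\varphi$-mixing:\\
(i) the B-GARCH$(p,q)$ model;\\
(ii) the AR(1)-B-GARCH(1,1) model.
\end{theorem}

\begin{remark}
In case (i), stationarity and ergodicity can also be deduced from \citet{aknfra2021} and the stochastic ordering. Our proof uses instead the controllability argument for linear state space models \citep[Chapter 4]{meytwe2009}. In case (ii) there is no restriction on $\gamma$, although the Lipschitz constant of $g$ tends to infinity with $\gamma$.
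\end{remark}

\section{Conclusion and future research}\label{sec:conc}

The stationarity and ergodicity of B-GARCH processes follow from two facts: the variance equation damps its initial value, and the conditional densities have a common lower bound on an interval. The first fact is built into the model and the second is a consequence of compactness.

The method has two limitations. It needs densities, whereas quantile coupling also handles discrete observations. Its mixing constants are also crude, whereas quantile coupling gives the rate $(\alpha_1+\beta_1)^t$ in the weaker $L_1$ Wasserstein sense. It would be useful to find realistic $\varphi$-mixing constants, particularly for small $\alpha_0$.

\section*{Appendix}

\begin{proof}{\it [Theorem \ref{thm:main}]}.
If $\alpha_1=0$, then $h_t\to\alpha_0/(1-\beta_1)$ from every initial value. Stationarity holds exactly when $h_t$ equals this constant, and then the $Y_t$ are i.i.d., hence ergodic. Assume from now on that $\alpha_1>0$.

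\medskip
\noindent{\it Step 1: a translation.}
By compactness, there is $c\in(0,1)$ with $f_*\ge c$ on $[1/4,3/4]\times I$. Fix $n\ge1$ with $\beta_1^n\le\alpha_1/4$, and put $L(z_1,\ldots,z_n)=\sum_{j=1}^n\beta_1^{n-j}(\alpha_0+\alpha_1z_j)$. Under $P_x$, iterating \eqref{model} gives
$$h_{n+1}=\beta_1^nx+L(Z_1,\ldots,Z_n)=L(Z_1,\ldots,Z_{n-1},Z_n+s),\qquad s=\beta_1^nx/\alpha_1\in[0,1/4].$$
The density of $(Z_1,\ldots,Z_n)$ is a product of $n$ conditional densities, so it is at least $c^n$ on $[1/4,3/4]^n$. Whatever the value of $x$, the density of $(Z_1,\ldots,Z_{n-1},Z_n+s)$ is therefore at least $c^n$ on $[1/2,3/4]^n$. Let $\nu$ be the image under $L$ of the uniform distribution on this smaller cube, and let $\delta=(c/4)^n\in(0,1)$. We have shown that
\begin{equation}\label{doeblin}
K^n(x,\cdot)\ge\delta\nu\qquad\text{for every state }x.
\end{equation}

\medskip
\noindent{\it Step 2: existence and uniqueness.}
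By \eqref{doeblin}, $K^n(x,\cdot)=\delta\nu+(1-\delta)R(x,\cdot)$ for a Markov kernel $R$ on $I$. For every probability measure $\lambda$ on $I$, induction on $k$ gives
\begin{equation}\label{series}
\lambda K^{kn}=\delta\sum_{j=0}^{k-1}(1-\delta)^j\nu R^j+(1-\delta)^k\lambda R^k
\ \longrightarrow\ \pi\equiv\delta\sum_{j=0}^\infty(1-\delta)^j\nu R^j,
\end{equation}
with convergence in total variation. Applying this to $\lambda$ and to $\lambda K$ yields $\pi K=\lim_k\lambda K^{kn+1}=\pi$. Applying it to an invariant $\lambda$ yields $\lambda=\pi$. The process is stationary exactly when the law of $h_1$ is invariant, that is, when $h_1\sim\pi$. This proves (i), with $\Pi(dz,dh)=f_*(z;h)\,dz\,\pi(dh)$. It also proves the stationarity in (ii), since $(Z_0,h_0)\sim\Pi$ gives $h_1\sim\pi K=\pi$.

\medskip
\noindent{\it Step 3: ergodicity.}
Let $A$ be a shift-invariant event for $\{(Y_t,h_t)\}_{t\ge1}$, and put $u(x)=P_x(A)$. Under any initial distribution, the Markov property gives $P(A\mid\mathcal F_t)=u(h_{t+1})$. Taking expectations under $P_x$ and using \eqref{series}, we get $u(x)=K^{kn}u(x)\to\int u\,d\pi$, so $u$ is constant. Thus $A$ is independent of every $\mathcal F_t$, hence of the $\sigma$-field they generate, and hence of itself. Therefore $P(A)\in\{0,1\}$.
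\end{proof}

\begin{proof}{\it [Proposition \ref{prop:mixing}]}.
If $\alpha_1=0$, the process is i.i.d. Otherwise, \eqref{series} shows that $\lambda K^{ln}-\pi$ is the difference of two positive measures, each of mass $(1-\delta)^l$. Write $k=ln+i$ with $0\le i<n$ and take $\lambda=K^i(x,\cdot)$. For every $x\in I$ and every measurable $v:I\to[0,1]$, this gives
$$\Big|K^kv(x)-\int v\,d\pi\Big|\le(1-\delta)^{\lfloor k/n\rfloor}.$$
If $A\in\sigma(Y_s,h_s:s>t+k)$, then $P(A\mid\mathcal F_{t+k})=v(h_{t+k+1})$ for such a function $v$. Hence $P(A\mid\mathcal F_t)=K^kv(h_{t+1})$ and $P(A)=\int v\,d\pi$, and the claim follows.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:gen}]}.
Steps 2 and 3 above and the proof of Proposition \ref{prop:mixing} use only \eqref{doeblin} and the Markov property. They remain valid when $h_t$ is replaced by any state $X_t$ that determines $h_t$ and the conditional law of $Y_t$ and, together with $Y_t$, determines $X_{t+1}$. A stationary process extends uniquely in law to $t\in\mathbb Z$. It is therefore enough to rewrite each model in terms of such a state, and to verify \eqref{doeblin} for its kernel.

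In both cases the state lies in a compact set $S$ and satisfies
\begin{equation}\label{state}
X_{t+1}=MX_t+\xi_t,
\end{equation}
where $\xi_t$ is bounded and $\mathcal F_t$-measurable, and the matrix $M$ has spectral radius less than one. On $\mathbb Z$, the only bounded solution of \eqref{state} is $X_t=\sum_{j\ge0}M^j\xi_{t-1-j}$. Adjoining $X_t$ to the process thus changes neither its filtration nor its stationarity. Note also that $M^nx\to0$ uniformly in $x\in S$.

\medskip
\noindent(i) Let $m=\max(p,q,1)$ and set the missing coefficients to zero. Put $\bar\alpha=\sum_{i=1}^m\alpha_i$, $\bar\beta=\sum_{j=1}^m\beta_j$ and $b=(\alpha_1,\ldots,\alpha_m)^\top$. Let $M$ have first column $(\beta_1,\ldots,\beta_m)^\top$, ones on the superdiagonal and zeros elsewhere. Its eigenvalues solve $\zeta^m=\sum_j\beta_j\zeta^{m-j}$, so $\bar\beta<1$ forces $|\zeta|<1$. Take $\xi_t=bZ_t$ and
$$S=\Big\{\sum_{j\ge0}M^jb\,z_j:\ z_j\in[0,1]\Big\},$$
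a compact set preserved by \eqref{state}. The first coordinate of $X_t$ satisfies $X_{t,1}=\sum_{i=1}^m(\alpha_iZ_{t-i}+\beta_iX_{t-i,1})$. Since $\bar\beta<1$, the variance equation in \eqref{model} has only one bounded solution on $\mathbb Z$ for given $\{Z_t\}$, so it is equivalent to
$$h_t=\frac{\alpha_0}{1-\bar\beta}+X_{t,1}.$$
On $S$ we have $0\le x_1\le\bar\alpha/(1-\bar\beta)$, with the maximum attained at $z_j\equiv1$. Hence $\alpha_0\le h_t\le(\alpha_0+\bar\alpha)/(1-\bar\beta)<1$, and the conditional density of $Z_t$ is again at least some $c\in(0,1)$ on $[1/4,3/4]$.

By the Cayley--Hamilton theorem, the vectors $M^nx$ with $x\in S$ lie in the span of $b,Mb,\ldots,M^{m-1}b$. They tend to zero uniformly, so for some $n\ge m$ each of them can be written as $\sum_{j=1}^nM^{n-j}b\,s_j$, with $s_j=0$ for $j\le n-m$ and all $|s_j|\le1/8$. Given $X_1=x$, we then have
$$X_{n+1}=\sum_{j=1}^nM^{n-j}b\,(Z_j+s_j).$$
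The vector $(Z_j+s_j)_{j\le n}$ has density at least $c^n$ on $[3/8,5/8]^n$, whatever the value of $x$. This gives \eqref{doeblin} as in Step 1.

\medskip
\noindent(ii) Put $r=|\rho_0|+|\rho_1|$ and $\bar\mu=\rho_0/(1-\rho_1)$, and take $M=\operatorname{diag}(\rho_1,\beta_1)$ and $\xi_t=(\epsilon_t,g(\epsilon_t))^\top$. The mean equation reads $\mu_{t+1}=\rho_0+\rho_1\mu_t+\rho_1\epsilon_t$. For bounded sequences on $\mathbb Z$, the equations \eqref{armodel} are therefore equivalent to
$$\mu_t=\bar\mu+\rho_1X_{t,1},\qquad h_t=\frac{\alpha_0}{1-\beta_1}+\alpha_1X_{t,2}.$$
Let $S=[-1-\bar\mu,1-\bar\mu]\times[0,1/(1-\beta_1)]$. If $X_t\in S$, then $|\mu_t|\le r$ and $h_t\in I$, so $\mu_t^2+h_t\le r+\alpha_0+\alpha_1+\beta_1<1$. Moreover $X_{t+1}\in S$, because $X_{t+1,1}=Y_t-\bar\mu$ and $0\le g(\epsilon_t)\le1$. By compactness, the conditional density of $\epsilon_t$ is at least some $c\in(0,1)$ on $[-\eta,\eta]$, where $\eta=(1-r)/2$.

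If $M=0$, then $X_2=\xi_1$ is a function of $\epsilon_1$ alone, and \eqref{doeblin} holds with $n=1$. Otherwise, consider the map
$$T(u,v)=\big(\rho_1u+v,\ \beta_1g(u)+g(v)\big)^\top.$$
Its Jacobian determinant is $\rho_1g'(v)-\beta_1g'(u)$. Since $g'$ vanishes exactly at zero, this is non-zero at $(0,\eta/2)$ or at $(\eta/2,0)$. By the inverse function theorem, the image under $T$ of Lebesgue measure on $[-\eta,\eta]^2$ dominates $\kappa$ times Lebesgue measure on some disc of radius $2a$, where $\kappa,a>0$. Let $D$ be the concentric disc of radius $a$, and choose $n\ge3$ with $\|M^nx\|\le a$ for all $x\in S$. Given $X_1=x$,
$$X_{n+1}=\sum_{j=1}^{n-2}M^{n-j}\xi_j+V,\qquad V=T(\epsilon_{n-1},\epsilon_n)+M^nx.$$
The law of $(\epsilon_1,\ldots,\epsilon_{n-2},V)$ dominates $c^n\kappa$ times Lebesgue measure on $[-\eta,\eta]^{n-2}\times D$. Since $X_{n+1}$ is obtained from this vector by a map that does not depend on $x$, \eqref{doeblin} follows.
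\end{proof}

\begin{thebibliography}{99}

\bibitem[Aknouche and Francq(2021)]{aknfra2021}
Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. {\it Econometric Theory} {\bf 37}, 248--280.

\bibitem[Athreya and Pantula(1986)]{athpan1986}
Athreya, K.B. and Pantula, S.G. (1986). Mixing properties of Harris chains and autoregressive processes. {\it Journal of Applied Probability} {\bf 23}, 880--892.

\bibitem[Barreto-Souza(2026)]{bar2026}
Barreto-Souza, W. (2026). Bounded GARCH processes. arXiv:2611.08158.

\bibitem[Bollerslev(1986)]{bol1986}
Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\it Journal of Econometrics} {\bf 31}, 307--327.

\bibitem[Bougerol and Picard(1992)]{boupic1992}
Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it Journal of Econometrics} {\bf 52}, 115--127.

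\bibitem[Davis and Liu(2016)]{davliu2016}
Davis, R.A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. {\it Statistica Sinica} {\bf 26}, 1673--1707. Earlier version: arXiv:1204.3915.

\bibitem[Douc et~al.(2013)]{douetal2013}
Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. {\it Stochastic Processes and their Applications} {\bf 123}, 2620--2647.

\bibitem[Doukhan and Neumann(2019)]{douneu2019}
Doukhan, P. and Neumann, M.H. (2019). Absolute regularity of semi-contractive GARCH-type processes. {\it Journal of Applied Probability} {\bf 56}, 91--115.

\bibitem[Doukhan and Wintenberger(2008)]{douwin2008}
Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. {\it Stochastic Processes and their Applications} {\bf 118}, 1997--2013.

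\bibitem[Engle(1982)]{eng1982}
Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} {\bf 50}, 987--1007.

\bibitem[Gorgi and Koopman(2023)]{gorkoo2023}
Gorgi, P. and Koopman, S.J. (2023). Beta observation-driven models with exogenous regressors: a joint analysis of realized correlation and leverage effects. {\it Journal of Econometrics} {\bf 237}(2).

\bibitem[Lu and Zhu(2026)]{luzhu2026}
Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Meyn and Tweedie(2009)]{meytwe2009}
Meyn, S. and Tweedie, R.L. (2009). {\it Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

\bibitem[Nelson(1990)]{nel1990}
Nelson, D.B. (1990). Stationarity and persistence in the GARCH(1,1) model. {\it Econometric Theory} {\bf 6}, 318--334.

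\bibitem[Yu(2009)]{yu2009}
Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. {\it Journal of Applied Probability} {\bf 46}, 244--254.

\end{thebibliography}

\end{document}
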